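# DOUBLY LOGARITHMIC DISCRETIZATION STRATEGIES FOR CONVEX OPTIMAL DESIGN PROBLEMS OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A semi-infinite minimax design problem has to be solved from finitely many time or frequency samples. We determine how their number must grow with the accuracy when the specifications are scalar, convex in the design variables, indexed by intervals, and of *finite order*. The last condition means that the $D$-th derivative with respect to the index is bounded by a known multiple of the derivatives of orders $1,\dots,D-1$. It holds for step responses of finite dimensional linear time-invariant systems and, for some $D$, for every real analytic specification on a compact domain.

We give an adaptive strategy which attains cost-error $\varepsilon$ with $O(\log\log(1/\varepsilon))$ samples. Computation with the sampled data is not charged. The bound is global and requires no uniqueness, growth or nondegeneracy hypothesis. For $D\ge3$, its order in $\varepsilon$ cannot be improved on this class, even by randomization. When the work of a sample grows like a power of its precision, a randomized version needs, in expectation, only the work of a bounded number of samples at the final precision. If adaptivity, convexity or the one-dimensional index is given up, then for $D\ge 3$ at least of order $\varepsilon^{-1/D}$ samples are needed.

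## KEY WORDS

semi-infinite optimization, adaptive discretization, diagonalization, minimax problems, oracle complexity.

## 1. INTRODUCTION

An engineering specification usually has to hold at every time or frequency in an interval, while a design algorithm can examine only finitely many of them. When each examination is an expensive simulation, the choice of these points governs the cost of the design.

As an example, take a linear feedback system whose stabilizing controllers are described by a Youla parameter depending affinely on $x\in\mathbb R^n$. A closed loop step response $y(x,t)$ and a scalar closed loop transfer function $H(x,j\omega)$ are then affine in $x$. Typical requirements are

$$(y(x,t)-\underline b)(y(x,t)-\overline b)\le0,\qquad t\in[t_0,t_1],\tag{1.1a}$$

$$|H(x,j\omega)|^2-b(\omega)^2\le0,\qquad \omega\in[\omega_0,\omega_1].\tag{1.1b}$$

Minimizing the largest violation gives a problem of the form

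$$\mathbf P:\quad \hat\psi\triangleq\min_{x\in X}\psi(x),\qquad \psi(x)\triangleq\max_{1\le k\le m}\ \max_{\eta\in I_k}\phi^k(x,\eta),\tag{1.2}$$

with each $\phi^k$ convex in $x$. We call $x\in X$ an *$\varepsilon$-solution* if $\psi(x)\le\hat\psi+\varepsilon$.

He and Polak [He.1] asked for the discretization strategy which solves (1.2) with the least work. They optimized over *diagonalization* strategies, in which a linearly convergent method is run on a sequence of uniform grids. Royset and Pee [Roy.1] studied the related allocation of a computing budget. Uniform grids use of order $1/\varepsilon$ points for Lipschitz data, and of order $\varepsilon^{-1/2}$ points for smooth data (see [Sti.1]).

Other approaches use fewer points. Polynomial interpolation, followed by semidefinite programming [Pap.1], uses $O(\log(1/\varepsilon))$ points for analytic data. Exchange methods choose the points adaptively [Bla.1, Tur.1], and cutting plane methods need $O(n\log(1/\varepsilon))$ global maximizations over $\eta$ [Nem.1]. Methods of Newton type converge quadratically [Het.1, Sei.1], but the guarantees are local and require a regular solution with nondegenerate maximizers. Design problems need not be regular. The optimum can be nonunique, peaks can merge, and an optimal response can be nearly or exactly flat.

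We show that, in terms of samples, the speed of Newton's method is available globally and without regularity of the solution. Let the $\phi^k$ be convex in $x$ and of order $D$ in $\eta$, as defined in Assumption 2.1. Let $M$ bound their scaled derivatives, and let $J$ measure the total length of the intervals in the corresponding time scale. Then

$$O\big(nJD\,(D+\log\log(M/\varepsilon))\big)\tag{1.3}$$

samples suffice, with an absolute constant. For $D\ge3$, $M=1$ and small $\varepsilon$, every strategy needs, in the worst case, at least a constant multiple of $(JD/\log D)\log\log(1/\varepsilon)$ samples. These are bounds on simulation effort: we do not charge for solving the auxiliary problems built from the samples.

Several ingredients have precedents. Floudas and Stein [Flo.1] minimize an upper model of a semi-infinite problem and refine it at its active indices. Sampling where an upper bound is largest goes back to Piyavskii [Piy.1]. Charging each iteration to a fixed optimal solution, by way of a small basis, is familiar from Clarkson's work [Cla.1]. Global doubly logarithmic bounds are known for the zeros of a polynomial [Ren.1]. The new step here is to scale the error of the model by the size of the response *at the same design*. Each unsuccessful stage then samples a point where one fixed, unknown optimal response is nearly maximal relative to its own size. Finite order allows only doubly logarithmically many such points. The argument never uses convergence of the iterates.

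In Section 2 we prove (1.3). In Section 3 we remove the dependence on $n$ from the leading term. In Section 4 we let the precision of the samples vary and bound the total simulation work. Section 5 contains the lower bounds. The counting argument is in the Appendix.

## 2. A SUCCESSIVE APPROXIMATION ALGORITHM

Throughout, $X\subset\mathbb R^n$ is a known nonempty compact convex set, $n\ge1$, and the $I_k$ are compact intervals of positive length. We write $\partial$ for differentiation with respect to $\eta$. Logarithms are to base 2. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Assumption 2.1.** (i) Each $\phi^k(\cdot,\eta)$ is continuous and convex on $X$.

(ii) There are a known integer $D\ge2$ and known numbers $a_k>0$, $M>0$ such that each $\phi^k(x,\cdot)$ is $D$ times continuously differentiable and, on $X\times I_k$,

$$a_k^{-D}|\partial^D\phi^k(x,\eta)|\ \le\ N^k(x,\eta)\triangleq\max_{1\le i\le D-1}a_k^{-i}|\partial^i\phi^k(x,\eta)|\ \le\ M.\tag{2.1}$$

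■

No positive lower bound on $N^k$ is assumed. In particular, any continuous convex function of $x$ alone is admissible. A singular value specification, which need not be smooth in the frequency, is in general covered only in this way, as a known convex term.

**Proposition 2.1.** (i) The first inequality in (2.1) holds if

$$\partial^D\phi^k=\sum_{i=1}^{D-1}\alpha_i(x,\eta)\,\partial^i\phi^k,\qquad|\alpha_i(x,\eta)|\le(a_k/2)^{D-i}.\tag{2.2}$$

In particular, it holds with $a_k=2D\rho$ if $\phi^k(x,\cdot)$ is a constant plus an output of an autonomous linear system of order $D-1$ whose eigenvalues have modulus at most $\rho$, where $\rho>0$.

(ii) If each $\phi^k$ is real analytic on a neighborhood of $X\times I_k$, then (2.1) holds for some $D$, $a_k$ and $M$.

**Proof:** (i) The first claim follows from $\sum_{i<D}2^{i-D}\le1$. For the second, the characteristic polynomial of the system, applied to $\partial$, annihilates $\partial\phi^k$. This gives (2.2) with $|\alpha_i|\le\binom{D-1}{D-i}\rho^{D-i}\le(D\rho)^{D-i}$.

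(ii) We use a standard Noetherian argument (compare [Ryt.1]). In the ring of analytic germs at a point, the ideals $(\partial\phi^k,\dots,\partial^i\phi^k)$ stabilize as $i$ increases. Hence, near that point, the equation in (2.2) holds for some order, with analytic coefficients. Differentiation gives such an equation of every larger order on the same neighborhood. By compactness, one order $D$ serves all points and all $k$, with uniformly bounded coefficients. Now take $a_k$ and $M$ large enough. ■

Products of exponential polynomials are exponential polynomials, so part (i) covers (1.1a) for finite dimensional time-invariant systems. Part (ii) covers (1.1b) whenever the data are analytic on the frequency band, whether or not they are rational.

We simplify the notation as follows. Rescale each $I_k$ so that $a_k=1$, and divide it into closed *cells* of length at most $1/2$. In terms of the original lengths, the number of cells is

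$$J\triangleq\sum_{k=1}^m\lceil2a_k|I_k|\rceil.\tag{2.3}$$

We regard the cells as disjoint, let $\eta$ range over their union, and drop the superscript $k$. For a cell $C$, let $N_C(x)$ be the value of $N(x,\cdot)$ at its midpoint. We assume that $0<\varepsilon\le M/4$ and put $\Lambda\triangleq\log\log(M/\varepsilon)\ge1$.

**Definition 2.1.** A *sample* at the index $t$, with tolerance $\tau\ge0$, supplies functions $c_0,\dots,c_{D-1}$ on $X$ such that $|c_i(x)-\partial^i\phi(x,t)|\le\tau$ for all $x\in X$. ■

Thus, as in any discretization method, a sampled index is afterwards available for every design. When $\phi$ is affine in $x$, a sample consists of the values and first $D-1$ derivatives at $t$ of $n+1$ basis responses. Remark 2.1 shows that the derivatives can be dispensed with.

For a sample at $t\in C$, let $\bar N(x)\triangleq\max_{1\le i<D}|c_i(x)|$ and define, for $\eta\in C$,

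$$u(x,\eta)\triangleq\sum_{i=0}^{D-1}c_i(x)\frac{(\eta-t)^i}{i!}+2\bar N(x)\frac{|\eta-t|^D}{D!}+2\tau.\tag{2.4}$$

**Lemma 2.1.** Suppose that Assumption 2.1 holds. Let $x\in X$ and let $C$ be a cell.

(i) There is a $\nu\in\{1,\dots,D-1\}$ such that $|\partial^\nu\phi(x,\eta)|\ge N_C(x)/2$ for all $\eta\in C$.

(ii) For a sample at $t\in C$ with tolerance $\tau$, and all $\eta\in C$,

$$0\le u(x,\eta)-\phi(x,\eta)\le5\tau+6N_C(x)\frac{|\eta-t|^D}{D!}.\tag{2.5}$$

**Proof:** Each of $|\partial^2\phi|,\dots,|\partial^D\phi|$ is at most $N$. Hence $N(x,\eta)\le N(x,t)+|\int_t^\eta N(x,v)\,dv|$ for all $t,\eta\in C$, and Gronwall's inequality gives

$$N(x,\eta)\le e^{|\eta-t|}N(x,t).\tag{2.6}$$

(i) Let $\nu$ attain the maximum which defines $N_C(x)$. By (2.6), $\partial^\nu\phi(x,\cdot)$ differs from its midpoint value by at most $(e^{1/4}-1)N_C(x)\le N_C(x)/2$.

(ii) Put $E=|\eta-t|^D/D!$, so that $E\le1/8$. By (2.6), $|\partial^D\phi(x,\cdot)|\le2(\bar N(x)+\tau)$ on $C$. By Taylor's formula, the sum in (2.4) differs from $\phi(x,\eta)$ by at most

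$$e^{1/2}\tau+2(\bar N(x)+\tau)E\le2\tau+2\bar N(x)E.$$

Thus $0\le u-\phi\le4\tau+4\bar N(x)E$. Since $\bar N(x)\le e^{1/4}N_C(x)+\tau$, (2.5) follows. ■

Suppose that every cell contains a sample. The *model* $U(\cdot,\eta)$ is the supremum of the affine functions which, on $X$, lie below $u(\cdot,\eta)$ for every sample in the cell of $\eta$. It is convex and lower semicontinuous. Since $\phi(\cdot,\eta)$ is the supremum of its own affine minorants,

$$\phi(x,\eta)\le U(x,\eta)\le u(x,\eta)\tag{2.7}$$

for each of these samples. The *model problem* is

$$g\triangleq\min_{x\in X}\ \sup_\eta\ U(x,\eta).\tag{2.8}$$

It involves only sampled data. Its minimum is attained, and every minimizer satisfies $\psi(x)\le g$.

**Lemma 2.2.** There are indices $\eta_0,\dots,\eta_n$, not necessarily distinct, and weights $\mu_i\ge0$ with sum 1, such that

$$\sum_{i=0}^n\mu_iU(x,\eta_i)\ge g-\varepsilon/4\qquad\text{for all }x\in X.\tag{2.9}$$

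**Proof:** The compact convex sets $\{x\in X\mid U(x,\eta)\le g-\varepsilon/4\}$ have empty intersection. By Helly's theorem, so do $n+1$ of them, with indices $\eta_0,\dots,\eta_n$. The convex set

$$\{v\in\mathbb R^{n+1}\mid\text{for some }x\in X,\ v_i\ge U(x,\eta_i)\text{ for all }i\}$$

therefore misses the open orthant $\{v\mid v_i<g-\varepsilon/4\text{ for all }i\}$. A separating hyperplane has a nonnegative normal, which after normalization gives the weights. ■

We call such a weighted set of indices a *reference*.

**Algorithm 2.1.**

*Data:* $\varepsilon$ and a number of stages $S$.

*Step 0:* Sample the midpoint of every cell with tolerance $\varepsilon/20$. Set $s=1$.

*Step 1:* For the current model, compute the value $g_s$ of (2.8), a minimizer $x_s$, and a reference.

*Step 2:* Sample every index of the reference with tolerance $\varepsilon/20$.

*Step 3:* If $s<S$, increase $s$ by one and return to Step 1. Otherwise output the $x_s$ with the smallest $g_s$. ■

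For the analysis, fix any solution $\hat x$ of $\mathbf P$ and define

$$\sigma(\eta)\triangleq\hat\psi-\phi(\hat x,\eta)+\varepsilon/2\ \ge\ \varepsilon/2.\tag{2.10}$$

Call stage $s$ *open* if $g_s>\hat\psi+\varepsilon$.

**Lemma 2.3.** In an open stage, the reference satisfies

$$\sum_i\mu_i\,\sigma(\eta_i)<\sum_i\mu_i\big[U(\hat x,\eta_i)-\phi(\hat x,\eta_i)-\varepsilon/4\big].\tag{2.11}$$

**Proof:** Taking $x=\hat x$ in (2.9) gives $\sum_i\mu_iU(\hat x,\eta_i)>\hat\psi+3\varepsilon/4$. Subtract $\sum_i\mu_i\phi(\hat x,\eta_i)+\varepsilon/4$ from both sides. ■

**Theorem 2.1.** There is an absolute constant $c$ with the following property. If Assumption 2.1 holds and $S=\lceil cJD(D+\Lambda)\rceil$, then Algorithm 2.1 outputs an $\varepsilon$-solution, and $\hat\psi\le\min_sg_s\le\hat\psi+\varepsilon$. It uses

$$O\big(nJD\,(D+\log\log(M/\varepsilon))\big)$$

samples.

**Proof:** At the beginning of a stage, let $d(\eta)$ be the distance from $\eta$ to the nearest sample in its cell. On each cell, $d$ is 1-Lipschitz and at most $1/4$, and it does not increase from stage to stage. By (2.5) and (2.7),

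$$U(\hat x,\eta)-\phi(\hat x,\eta)-\varepsilon/4\le6N_C(\hat x)\,d(\eta)^D/D!,\qquad\eta\in C.\tag{2.12}$$

If the stage is open, Lemma 2.3 therefore gives a reference index $\eta$, in some cell $C$, with

$$\sigma(\eta)\le6N_C(\hat x)\,d(\eta)^D/D!.\tag{2.13}$$

Charge the stage to this index and this cell. Since $\sigma>0$, we have $N_C(\hat x)>0$. Step 2 samples $\eta$, so afterwards $d(\cdot)\le|\cdot-\eta|$ on $C$.

By Lemma 2.1(i), the stages charged to one cell satisfy the hypotheses of Lemma A.2, with $N=N_C(\hat x)$ and $\Gamma=6$. There are therefore $O(D^2+D\Lambda)$ of them. Summing over the cells, we see that for a suitable $c$ some stage is not open. For the output $x_s$ we then have $\hat\psi\le\psi(x_s)\le g_s\le\hat\psi+\varepsilon$. The number of samples is at most $J+(n+1)S$. ■

**Corollary 2.1.** Suppose that each $\phi^k$ is convex in $x$ on $X$ and real analytic near $X\times I_k$. Then Algorithm 2.1, supplied with constants as in Proposition 2.1(ii), finds an $\varepsilon$-solution with $O(\log\log(1/\varepsilon))$ samples as $\varepsilon\to0$. The implied constant depends on the problem only through $n$, $J$, $D$ and $M$. ■

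**Remark 2.1.** A sample can be replaced by the exact functions $\phi(\cdot,\eta)$ at $D$ distinct indices. Choose them in a subinterval of the cell which contains $t$ and has length $h\le\varepsilon/(20M)$. Let $P$ be the polynomial of degree less than $D$ which interpolates $\phi(x,\cdot)$ there. By Rolle's theorem, $\partial^i(\phi-P)$ has a zero in the subinterval for each $i<D$. Hence $|\partial^i(\phi-P)(t)|\le Mh^{D-i}\le\varepsilon/20$. Thus Theorem 2.1 also holds for ordinary discretization points, with one more factor $D$. ■

**Remark 2.2.** Suppose that $X$ is a polytope and the $c_i$ are affine. Then (2.4) is already convex in $x$. The proof of Theorem 2.1 uses only the sample nearest to $\eta$, so we may take $U=u$ for that sample. Replace each $\bar N(x)$ by a new variable constrained to be at least $|c_i(x)|$, $1\le i<D$. Problem (2.8) then asks that two polynomials of degree at most $D$ per sample be nonnegative on given intervals, and their coefficients are affine in the variables. This is a semidefinite program (see, e.g., [Pap.1]). For fixed $n,J,D,M$, both the number of these programs and their size are $O(\log\log(1/\varepsilon))$. ■

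## 3. A SIMPLIFIED STRATEGY AND A SPECIAL CASE

Algorithm 2.1 samples the whole reference because it does not know which index satisfies (2.13). The weights allow most of these samples to be omitted.

**Assumption 3.1.** The cells are partitioned into $G$ known groups. For a known $\kappa\ge1$ and some solution $\hat x$, we have $N_C(\hat x)\le\kappa N_{C'}(\hat x)$ whenever $C$ and $C'$ are in the same group. ■

**Algorithm 3.1.** Proceed as in Algorithm 2.1, but in Step 2 sample only one index from each group which meets the reference, namely one which maximizes $\mu_id(\eta_i)^D$ in that group. ■

**Theorem 3.1.** Suppose that Assumptions 2.1 and 3.1 hold. Then Algorithm 3.1, with a suitable $S=O(J(n\kappa+D^2+D\Lambda))$, outputs an $\varepsilon$-solution and uses at most $J+\min\{n+1,G\}\,S$ samples.

**Proof:** Consider an open stage. Let $C_i$ be the cell of $\eta_i$, and put $E_i=6\mu_iN_{C_i}(\hat x)d(\eta_i)^D/D!$. By (2.11) and (2.12),

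$$0<\sum_i\mu_i\sigma(\eta_i)<\sum_iE_i.$$

Let $E_l$ be the largest of the $E_i$, and let $\eta_j$ be the index sampled from the group of $C_l$. By the selection rule and Assumption 3.1, $E_l\le\kappa E_j$. Thus $\mu_j>0$ and $\mu_j\sigma(\eta_j)\le(n+1)\kappa E_j$. So $\eta_j$ satisfies (2.13) with 6 replaced by $\Gamma=6(n+1)\kappa$. Lemma A.2 now bounds the number of open stages as in Theorem 2.1. ■

Assumption 3.1 always holds with single cells as groups and $\kappa=1$. Hence, for every problem satisfying Assumption 2.1, the coefficient of $\log\log(1/\varepsilon)$ is $O(\min\{n,J\}JD)$, which stays bounded as $n$ grows.

In the special case where all the $N_C(\hat x)$ agree within a known factor $\kappa$, one group suffices. The number of samples is then

$$O\big(JD\log\log(M/\varepsilon)+J(n\kappa+D^2)\big).\tag{3.1}$$

Theorem 5.1 shows that, for $D\ge3$ and $\kappa\ge2$, the leading term is optimal in all parameters up to a factor $O(\log D)$.

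## 4. A DIAGONALIZATION STRATEGY FOR THE SIMULATIONS

So far every sample has been computed at the final precision. We now charge $w(q)>0$ for each sample of tolerance $1/q$.

**Assumption 4.1.** There is a $\beta>0$ such that $w(q/2)\le2^{-\beta}w(q)$ for all $q>0$. ■

The polynomial work functions of [He.1] satisfy this assumption. The precision which a stage needs depends on the unknown numbers $N_C(\hat x)$, and it need not increase from stage to stage. We therefore choose it at random. For $0\le j\le\lceil\log(20M/\varepsilon)\rceil$, let

$$\tau_j\triangleq2^j\varepsilon/20,\qquad w_j\triangleq w(1/\tau_j),\qquad\pi_j\triangleq\frac1{Z(1+j)^2w_j},\tag{4.1}$$

where $Z$ makes the $\pi_j$ sum to 1.

**Algorithm 4.1.** Proceed as in Algorithm 2.1, with no limit on the number of stages. In Step 2, draw a level $j$ with probability $\pi_j$, independently of the past, and sample the reference with tolerance $\tau_j$. ■

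The values $g_s$ do not increase, because the model retains all samples. Hence, from the first stage which is not open, every $x_s$ is an $\varepsilon$-solution.

**Theorem 4.1.** Suppose that Assumptions 2.1 and 4.1 hold. The expected work of the samples which Algorithm 4.1 takes before the first stage that is not open is at most

$$c_\beta\,nJD^2\,w(20/\varepsilon),\tag{4.2}$$

where $c_\beta$ depends only on $\beta$. Consequently, stopping at three times this budget gives an $\varepsilon$-solution with probability at least $2/3$.

**Proof:** On a cell with $N_C(\hat x)=0$, the midpoint sample gives $U(\hat x,\cdot)-\phi(\hat x,\cdot)\le\varepsilon/4$.

Consider a cell with $N\triangleq N_C(\hat x)>0$. Give a sample of level $0$ the radius $r=0$, and a sample of level $j\ge1$ the radius defined by $Nr^D/D!=\tau_j$. Let $d(\eta)$ be the minimum of $\max\{|\eta-t|,r\}$ over the samples in the cell, where $t$ is the index and $r$ the radius of the sample. This function is 1-Lipschitz, is at most $1/4$, and does not increase from stage to stage. By (2.5), inequality (2.12) holds with 11 in place of 6.

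By Lemma 2.3, each open stage thus has a reference index $\eta$, in a cell with $N>0$, such that

$$\varepsilon/2\le\sigma(\eta)\le11N\delta^D/D!,\qquad\delta\triangleq d(\eta).\tag{4.3}$$

Select the first such index and charge the stage to its cell. Define the *required level* of the stage as the largest $j\ge1$ with $\tau_j\le N\delta^{3D}/D!$, or as $0$ if there is no such $j$. This level lies in the range used in (4.1), and it is determined before the draw.

Call the stage *successful* if the required level is drawn. The new sample at $\eta$ then has radius at most $\delta^3$. Hence any finite sequence of successful stages charged to one cell satisfies the hypotheses of Lemma A.2, with $\Gamma=11$. We count these stages by their required level.

For a level $j\ge1$, we have $\tau_j\le N\delta^{3D}/D!<2\tau_j$. The corresponding values of $\delta$ differ by a factor less than 2. By Lemma A.2(i), there are $O(D)$ of them.

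For level $0$, let $\delta$ and $\delta'$ be any two corresponding values. Then

$$N\delta^{3D}/D!<\varepsilon/10\le2.2\,N\delta'^D/D!.$$

Since $D\ge2$ and $\delta\le1/4$, this gives $\delta^4<\delta'$. Thus the values not exceeding the threshold $\delta_*$ of Lemma A.2 lie in $(\bar\delta^4,\bar\delta]$, where $\bar\delta$ is the largest of them. By parts (ii) and (iii) of that lemma, there are $O(D^2)$ successful stages of level $0$ in the cell.

Given the past, the expected work of an open stage with required level $j$ is at most

$$(n+1)\sum_l\pi_lw_l\le\frac{2(n+1)}Z=2(n+1)(1+j)^2w_j\,\pi_j,$$

and $\pi_j$ is the conditional probability that the stage is successful. Summing over stages and using monotone convergence, the expected work of all open stages is at most $2(n+1)$ times the expected sum of $(1+j)^2w_j$ over the successful ones. Since $w_j\le2^{-\beta j}w_0$, this sum is always at most

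$$O(J)\Big(D^2+D\sum_{j\ge1}(1+j)^22^{-\beta j}\Big)w_0.$$

Step 0 costs $Jw_0$. This proves (4.2), and Markov's inequality gives the last claim. ■

**Remark 4.1.** For polynomial $w$, the order of (4.2) in $\varepsilon$ is optimal. The two problems $\phi=\pm3\varepsilon x$ on $X=[0,1]$ have no common $\varepsilon$-solution, and samples with tolerance at least $3\varepsilon$ may return zero for both. A strategy with success probability $2/3$ must therefore take a more precise sample with probability at least $1/3$. ■

## 5. LOWER BOUNDS

In this section samples are exact. A strategy may be randomized and may process the samples in any way. It *solves* a class with $Q$ samples if it never takes more than $Q$ and, on each problem of the class, outputs an $\varepsilon$-solution with probability at least $2/3$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ which equals 1 on $[-1/2,1/2]$ and has support in $(-1,1)$. We shall use problems of the form

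$$X=[0,1],\qquad\phi^k(x,\eta)=x\,(f^k(\eta)-3\varepsilon).\tag{5.1}$$

If the overall maximum of the $f^k$ is $0$, every $\varepsilon$-solution has $x\ge2/3$. If it is $6\varepsilon$, every $\varepsilon$-solution has $x\le1/3$. Dummy variables extend these problems to any $n$.

**Theorem 5.1.** Let $D\ge3$ and $J\ge1$. For all $\varepsilon$ below a threshold depending on $J$ and $D$, a strategy which solves the class of Assumption 2.1, with $M=1$ and $J$ cells, needs at least

$$c'\,\frac{JD}{\log D}\,\log\log(1/\varepsilon)\tag{5.2}$$

samples, where $c'>0$ is absolute. This holds even for problems which are linear in $x$ and satisfy Assumption 3.1 with $G=1$ and $\kappa=2$.

**Proof:** Take $J$ functions of the form (5.1), each with $I_k=[0,1/2]$ and $a_k=1$. Let $\ell=\lfloor(D-1)/2\rfloor$, choose distinct $\theta_1,\dots,\theta_\ell\in(0,1/2)$, and put

$$P(\eta)=-\gamma\prod_{i=1}^\ell(\eta-\theta_i)^2.$$

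Choose $\gamma>0$ so that the derivatives of $P$ of orders $1,\dots,D-1$ are bounded by $1/2$ on $[0,1/2]$. We have $P^{(D)}=0$, while $P^{(2\ell)}$ is a nonzero constant. Hence all the stated assumptions hold whenever every $f^k$ lies in a sufficiently small $C^D$-neighborhood $\mathcal V$ of $P$.

*Construction.* Call each of the $J\ell$ pairs $(k,i)$ a *site*. Fix a small $r_0>0$, depending only on $J$ and $D$, and set $r_{j+1}=r_j^{D+2}$. Let $K$ be the largest integer with $r_K\ge\varepsilon^{1/(D+1)}$. As $\varepsilon\to0$,

$$K=(1+o(1))\frac{\log\log(1/\varepsilon)}{\log(D+2)}.\tag{5.3}$$

Independently for each site and each $0\le j<K$, draw $\xi_j$ uniformly from $[-r_j^{D+1},r_j^{D+1}]$. At the site $(k,i)$ define

$$v_0=\theta_i,\qquad v_{j+1}=v_j+\xi_j,\qquad B_j=[v_j-r_j,\,v_j+r_j],$$

$$h_{k,i}(\eta)=\eta-v_0-\sum_{j<K}\xi_j\,\chi\big((\eta-v_j)/r_j\big).$$

For small $r_0$, the intervals $B_0$ belonging to one $k$ are disjoint subsets of $(0,1/2)$, and each $B_{j+1}$ lies in the middle half of $B_j$. Hence $h_{k,i}(v_K)=0$. We also take $r_0$ so small that $J\ell\sum_jr_j\le1/10$.

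The first problem has $f^k=-\gamma\prod_ih_{k,i}^2$, with overall maximum $0$. The second is obtained from it by choosing one site uniformly and independently, and adding $6\varepsilon\chi((\eta-v_K)/r_K)$ to the corresponding $f^k$. Its overall maximum is $6\varepsilon$.

Up to factors depending only on $D$, the $j$-th term of the sum in $h_{k,i}$ has $C^D$-norm at most $r_j$, and the added bump has $C^D$-norm at most $\varepsilon^{1/(D+1)}$. For small $r_0$ and $\varepsilon$, all the $f^k$ of both problems therefore lie in $\mathcal V$.

*Indistinguishability.* Run the strategy on the first problem. A sample *visits* a site if it belongs to that site's constraint and lies in its $B_0$. Samples which visit no site reveal nothing. For $0\le j<K$, call the $(j+1)$-st visit to a site *lucky* if it lies in $B_{j+1}$. If it is not lucky, its answer depends only on $\xi_0,\dots,\xi_j$ of that site.

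Reveal $\xi_j$ immediately after the $(j+1)$-st visit has been chosen. Until the first lucky visit, all answers are functions of revealed variables. The $(j+1)$-st visit is thus chosen independently of $\xi_j$, and it is lucky with conditional probability at most $r_{j+1}/r_j^{D+1}=r_j$. So the probability of any lucky visit is at most $1/10$.

Suppose that the strategy takes at most $J\ell K/10$ samples. Then at most one tenth of the sites receive more than $K$ visits. In the absence of lucky visits, no other site has a sample in its $B_K$. Hence, with probability at least $4/5$, the run misses the bump of the second problem. In that event the strategy, using the same random choices, gives the same output on both problems.

The two success probabilities therefore sum to at most $6/5<4/3$. So more than $J\ell K/10$ samples are needed, and (5.3) gives (5.2). ■

The functions in this proof satisfy time-varying linear equations $f^{(D)}=\alpha(\eta)f^{(2\ell)}$ with $|\alpha|\le1$. We claim no such lower bound for the time-invariant subclass, where finitely many exact samples can identify the dynamics.

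We finally show that three features of Theorem 2.1 cannot be dropped.

**Theorem 5.2.** Let $D\ge3$ and $M=1$. For small $\varepsilon$, at least $c_D\,\varepsilon^{-1/D}$ samples are needed, with $c_D>0$ depending only on $D$, in each of the following cases.

(i) Assumption 2.1 holds, but the sampled indices are chosen independently of the answers.

(ii) Assumption 2.1(ii) holds, but $\phi$ need not be convex in $x$.

(iii) The function $\phi$ is linear in $x$, the index set is a square, and (2.1) holds in each of the two indices. Here a sample may return all partial derivatives at a point of the square.

**Proof:** Take one constraint, with $a_1=1$ and interval $[0,1/2]$. Let $b_\theta(\eta)=6\varepsilon\chi((\eta-\theta)/r)$, where $r=A\varepsilon^{1/D}$. Choose $A$, depending on $D$, so that the derivatives of $b_\theta$ of orders $1,\dots,D$ are bounded by $1/8$ whenever $r\le1$. There are $L\ge c''_D\varepsilon^{-1/D}$ positions $\theta$ which give disjoint supports in $[0,1/2]$. Draw $\theta$ uniformly from them.

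In each example below, before multiplication by $x$ in (5.1), the second derivative in an index has modulus between $3/8$ and $5/8$, the $D$-th has modulus at most $1/8$, and the others have modulus at most 1. Thus (2.1) holds.

(i) Use (5.1) with $f(\eta)=-(\eta-\theta)^2/4$, with or without the added term $b_\theta$. A set of $Q$ preassigned indices meets the support of $b_\theta$ with probability at most $Q/L$. Otherwise the two problems give identical answers. Hence $Q\ge L/3$.

(ii) Take $X=[0,1/2]$ and $\phi(x,\eta)=-(\eta-x)^2/4-b_\theta(\eta)$. Outside the support of $b_\theta$ we have $\psi(x)=0$. For small $\varepsilon$ we have $r^2/16\ge6\varepsilon$, and so $\psi(\theta)=-6\varepsilon$. An $\varepsilon$-solution must therefore lie in the support. Run the strategy with $b_\theta$ removed. Its samples and its output meet at most $Q+1$ of the supports, and for every other $\theta$ it fails. Hence $Q+1\ge2L/3$.

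(iii) Use (5.1) with $f(\eta,\zeta)=-(\eta-\zeta)^2/4$ on $[0,1/2]^2$, with or without the added term $b_\theta(\eta)$. The run without the bump is independent of $\theta$ and meets the bump with probability at most $Q/L$. Hence $Q\ge L/3$. ■

## 6. CONCLUSION

For scalar convex specifications of order $D\ge3$ on intervals, with $n$, $J$, $D$ and $M$ fixed, the optimal worst-case number of samples is of order $\log\log(1/\varepsilon)$. Degenerate solutions do not change this order. Every preassigned discretization needs a power of $1/\varepsilon$. With polynomial work per sample, the expected simulation work of a complete design can be kept within a factor, independent of $\varepsilon$, of the work of one sample at the final precision.

The strategies require the constants in (2.1), and the bounds exclude the work of solving the model problems. We have not tested the strategies numerically. In the coefficient of $\log\log(1/\varepsilon)$, our upper and lower bounds differ by a factor $O(\min\{n,J\}\log D)$ in general, and by $O(\log D)$ in the special case of Section 3.

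## 7. APPENDIX: TECHNICAL RESULTS

Throughout this section, $C$ is a compact interval of positive length at most $1/2$, $0<N\le M$, and $1\le\nu\le D-1$. The function $\sigma$ is $\nu$ times continuously differentiable on $C$, and

$$\sigma\ge\varepsilon/2,\qquad|\sigma^{(\nu)}|\ge N/2\qquad\text{on }C.\tag{A.1}$$

The first lemma combines weighted Fekete points with the divided difference argument used for sublevel set estimates (see [Car.1]).

**Lemma A.1.** There are $z_1,\dots,z_\nu\in C$ such that

$$\sigma(\eta)\ge\frac N{2\,D!}\prod_{i=1}^\nu|\eta-z_i|\qquad\text{for all }\eta\in C.\tag{A.2}$$

**Proof:** Choose $t_0,\dots,t_\nu\in C$ to maximize

$$\prod_{i<j}|t_i-t_j|\Big/\prod_i\sigma(t_i).$$

These points are distinct. By the mean value theorem for divided differences,

$$\sum_{j=0}^\nu\frac{\sigma(t_j)}{\prod_{i\ne j}|t_j-t_i|}\ge\big|\sigma[t_0,\dots,t_\nu]\big|\ge\frac N{2\,\nu!}.$$

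Some term, say the $j$-th, is therefore at least $N/(2(\nu+1)!)\ge N/(2\,D!)$. Let $z_1,\dots,z_\nu$ be the points other than $t_j$. Replacing $t_j$ by $\eta$ cannot increase the maximized quotient. Hence

$$\frac{\prod_i|\eta-z_i|}{\sigma(\eta)}\le\frac{\prod_i|t_j-z_i|}{\sigma(t_j)}\le\frac{2\,D!}N.$$

■

**Lemma A.2.** Let $\Gamma\ge1$. Let $d_1\ge d_2\ge\dots\ge d_{T+1}$ be 1-Lipschitz functions from $C$ to $[0,1/4]$, let $\eta_1,\dots,\eta_T\in C$, and put $\delta_s=d_s(\eta_s)$. Suppose that, for $s=1,\dots,T$,

$$\sigma(\eta_s)\le\Gamma N\delta_s^D/D!,\tag{A.3a}$$

$$d_{s+1}(\eta)\le\max\{|\eta-\eta_s|,\ \delta_s^3\}\qquad\text{for all }\eta\in C.\tag{A.3b}$$

Let $\delta_*\triangleq(2^D\Gamma)^{-2}$. Then the following hold.

(i) For $0<\delta\le1/4$, at most $4\max\{D,\Gamma\}$ indices $s$ have $\delta_s\in(\delta/2,\delta]$.

(ii) At most $O(\Gamma+D^2)$ indices have $\delta_s>\delta_*$.

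(iii) For $0<\delta\le\delta_*$, at most $6D$ indices have $\delta_s\in(\delta^2,\delta]$.

(iv) $T=O(\Gamma+D^2+D\Lambda)$.

**Proof:** By (A.1) and (A.3a), $\delta_s>0$. With the $z_i$ of Lemma A.1, put $\rho_{s,i}=|\eta_s-z_i|/\delta_s$. When (A.2) and (A.3a) are combined, the factor $N$ cancels, and we obtain

$$\prod_{i=1}^\nu\rho_{s,i}\le2\Gamma\delta_s^{D-\nu}\le2\Gamma\delta_s.\tag{A.4}$$

(i) Let $s<s'$ be two of the indices in question. By (A.3b),

$$\delta/2<\delta_{s'}\le\max\{|\eta_{s'}-\eta_s|,\ \delta^3\}.$$

Since $\delta^3<\delta/2$, the corresponding points are more than $\delta/2$ apart. Hence there are at most $2/\delta$ of them, which is less than $4\Gamma$ if $\delta>1/(2\Gamma)$.

If $\delta\le1/(2\Gamma)$, then (A.4) places each of the points within $\delta$ of some $z_i$. An interval of length $2\delta$ contains at most four of them, so there are at most $4\nu\le4D$.

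(ii) Apply the two bounds just obtained to $\delta=1/4,1/8,\dots$. The ranges with $\delta>1/(2\Gamma)$ contribute at most $\sum2/\delta\le8\Gamma$ indices. There are at most $2D+\log\Gamma$ ranges with $\delta_*<\delta\le1/(2\Gamma)$, and each contributes at most $4D$. Finally, $D\log\Gamma\le D^2+(\log\Gamma)^2=O(D^2+\Gamma)$.

(iii) Define

$$\Phi_s\triangleq\prod_{i=1}^\nu\max\{d_s(z_i),\ \delta^3\}.$$

Each factor is nonincreasing in $s$, and $\delta^{3\nu}\le\Phi_s\le1$. It suffices to show that

$$\Phi_{s+1}\le\delta^{1/2}\,\Phi_s\qquad\text{whenever }\delta_s\in(\delta^2,\delta],\tag{A.5}$$

since this can happen at most $6\nu$ times.

Fix such an $s$. If $\rho_{s,i}\le1/2$, the Lipschitz property gives $d_s(z_i)\ge\delta_s/2$. By (A.3b), the $i$-th factor of $\Phi_{s+1}$ is at most $\max\{\rho_{s,i}\delta_s,\delta^3\}$. Since $\delta_s>\delta^2$, the ratio of the new factor to the old one is at most

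$$2\max\{\rho_{s,i},\ \delta\}.$$

This bound also holds when $\rho_{s,i}>1/2$, because no ratio exceeds 1.

If some $\rho_{s,i}\le\delta$, that factor alone gives $\Phi_{s+1}/\Phi_s\le2\delta\le\delta^{1/2}$. Otherwise, by (A.4) and $\delta\le\delta_*$,

$$\Phi_{s+1}/\Phi_s\le2^\nu\prod_i\rho_{s,i}\le2^D\Gamma\delta\le\delta^{1/2}.$$

This proves (A.5).

(iv) By (A.1) and (A.3a), $\delta_s\ge\varepsilon/(\Gamma M)$ for every $s$. The range $(\delta_*^{2^{j+1}},\delta_*^{2^j}]$, $j\ge0$, can therefore contain some $\delta_s$ only if

$$2^j\le\frac{\log\Gamma+\log(M/\varepsilon)}{2D+2\log\Gamma}\le\log(M/\varepsilon).$$

There are at most $1+\Lambda$ such ranges. Now apply (ii) and (iii). ■

## 8. REFERENCES

[Bla.1] J. W. Blankenship and J. E. Falk, "Infinitely Constrained Optimization Problems", *J. Optim. Theory Appl.*, Vol. 19, pp. 261-281, 1976.

[Car.1] A. Carbery, M. Christ and J. Wright, "Multidimensional van der Corput and Sublevel Set Estimates", *J. Amer. Math. Soc.*, Vol. 12, pp. 981-1015, 1999.

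[Cla.1] K. L. Clarkson, "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small", *J. ACM*, Vol. 42, pp. 488-499, 1995.

[Flo.1] C. A. Floudas and O. Stein, "The Adaptive Convexification Algorithm: A Feasible Point Method for Semi-Infinite Programming", *SIAM J. Optim.*, Vol. 18, pp. 1187-1208, 2007.

[He.1] L. He and E. Polak, "Optimal Diagonalization Strategies for the Solution of a Class of Optimal Design Problems", Memorandum UCB/ERL M88/41, University of California, Berkeley, 1988, revised 1989.

[Het.1] R. Hettich and K. O. Kortanek, "Semi-Infinite Programming: Theory, Methods, and Applications", *SIAM Review*, Vol. 35, pp. 380-429, 1993.

[Nem.1] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[Pap.1] D. Papp, "Semi-Infinite Programming Using High-Degree Polynomial Interpolants and Semidefinite Programming", *SIAM J. Optim.*, Vol. 27, 2017; arXiv:1512.06796.

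[Piy.1] S. A. Piyavskii, "An Algorithm for Finding the Absolute Extremum of a Function", *USSR Comput. Math. Math. Phys.*, Vol. 12, pp. 57-67, 1972.

[Ren.1] J. Renegar, "On the Worst-Case Arithmetic Complexity of Approximating Zeros of Polynomials", *J. Complexity*, Vol. 3, pp. 90-113, 1987.

[Roy.1] J. O. Royset and E. Y. Pee, "Rate of Convergence Analysis of Discretization and Smoothing Algorithms for Semiinfinite Minimax Problems", *J. Optim. Theory Appl.*, Vol. 155, pp. 855-882, 2012.

[Ryt.1] N. Roytvarf and Y. Yomdin, "Bernstein Classes", *Ann. Inst. Fourier*, Vol. 47, pp. 825-858, 1997.

[Sei.1] T. Seidel and K.-H. Küfer, "An Adaptive Discretization Method Solving Semi-Infinite Optimization Problems with Quadratic Rate of Convergence", *Optimization*, Vol. 71, 2022.

[Sti.1] G. Still, "Discretization in Semi-Infinite Programming: The Rate of Convergence", *Math. Program.*, Vol. 91, pp. 53-69, 2001.

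[Tur.1] E. M. Turan, J. Jäschke and R. Kannan, "Bounding-Focused Discretization Methods for the Global Optimization of Nonconvex Semi-Infinite Programs", arXiv:2303.00219, 2023.
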